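# The Price of Accuracy for Quicklink Selection on Trees and Paths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quicklinks are shortcuts into a website that a search engine lists under the site's homepage. Chakrabarti, Kumar, and Punera modeled the choice of $k$ quicklinks, each noticed with its own probability, and proposed an exact dynamic program for the case where user trails form a tree. We determine the time needed to solve this case within a factor $1-\varepsilon$, when $k$ is part of the input and, as in their model, each trail has its own benefit function. We give a deterministic algorithm that runs in time $2^{O(1/\varepsilon)}$ times a polynomial, and we show that its exponent is optimal up to a constant factor under the Gap Exponential Time Hypothesis (Gap-ETH). The lower bound needs only one branching node. On paths, time $2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ times a polynomial suffices, while $2^{\Omega(\varepsilon^{-1/2})}$ is necessary under Gap-ETH. Both algorithms can enforce parent-child and depth-homogeneity constraints.

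**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Quicklinks, Trails, Approximation schemes, Gap-ETH

## 1. INTRODUCTION

A shortcut helps only if the user sees it. Chakrabarti, Kumar, and Punera [9] built their model of quicklink selection on this observation. Every page has a *noticeability*, and a user jumps to the last quicklink on her trail that she notices. They proved that greedy selection is a $(1-1/e)$-approximation. For trails forming a tree with $n$ nodes and depth $d$, they gave an exact dynamic program with a stated running time of $O(k^2nd)$.

An example shows why trees need a closer look. Take a university site with the trail `Home`, `Admissions`, `Graduate`, `Fees`. A user who overlooks a quicklink to `Fees` may use one to `Graduate`, and failing that, one to `Admissions`. So the value of selecting `Fees` depends on all its selected ancestors. If benefit means time saved, and users linger on different pages, this dependence also varies from trail to trail.

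The recurrence in [9] accordingly carries the set of selected ancestors, which can take exponentially many values. We ask how much of this information an algorithm needs.

**Our contributions.** We prove the following bounds on the time to find a $(1-\varepsilon)$-approximation. Factors polynomial in the input length are omitted, and their degree does not depend on $\varepsilon$.

| Trails form | Deterministic algorithm | Lower bound under Gap-ETH |
|---|---|---|
| a tree | $2^{O(1/\varepsilon)}$ (Theorem 9) | $2^{\Omega(1/\varepsilon)}$ (Theorem 3) |
| a path | $2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ (Theorem 10) | $2^{\Omega(\varepsilon^{-1/2})}$ (Theorem 4) |

Our hard trees have a single branching node, so one fork raises the power of $1/\varepsilon$ from $1/2$ to $1$. On a path, the objective can be linearized around a coarse description of the solution, and the errors are of second order. Below a fork, many independent decisions can each react at first order to a small change above.

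The reductions also show that, unless P = NP, the running time stated in [9] is unattainable for the model in its full generality. They use an unbounded budget and trail-dependent benefits. They do not apply when all trails share one benefit function, such as depth. The algorithms handle all non-decreasing benefit functions.

**Organization.** Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bounds. Section 4 gives the algorithms, and Section 5 lists what remains open.

## 2. RELATED WORK

Three lines of work are relevant: coverage problems, selection of random variables, and compact summaries of monotone functions.

**Coverage.** On general graphs, quicklink selection contains maximum coverage, so the ratio $1-1/e$ is optimal unless P = NP [13]. If all selections succeed with the same probability $p$, the optimal ratio on general set systems is $(1-e^{-p})/p$ [4]. Averbakh and Berman [2] study flow-capturing facilities where a route's reward depends on the number of facilities it meets. With all noticeabilities equal to one, our path problem is cardinality-constrained interval stabbing [7]. Ordinary coverage in bounded VC-dimension has approximation schemes whose time is exponential in $k$ [3, 5].

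We allow unequal probabilities and unbounded $k$. We know of no earlier approximation scheme in this setting, even for paths.

**Expected maxima.** The benefit of one trail is the expected maximum of scaled Bernoulli variables, and for one trail greedy selection is optimal [8, 15]. For a single expected maximum of general independent variables, efficient approximation schemes are known [17, 19]. Our objective sums many such maxima over overlapping sets. As in [10], we discretize logarithms of failure probabilities.

**Summaries.** Bounded monotone functions have $L_1$-nets of size $2^{O(1/\varepsilon)}$, a fact that goes back to [6]. This suggests the size of our state space. However, rounding to a net at every node would accumulate error, and the relevant measure changes from node to node. To control the error we adapt heavy paths [20], the merging of light cells in quantile summaries [14], and the age-dependent precision of exponential histograms [11]. We prove the properties of these adaptations that we use.

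## 3. FORMULATION

### 3.1 Background

Let $T$ be a rooted tree with $n$ nodes, and write $a\preceq b$ if $a$ lies on the path from the root to $b$. Each node $u$ has a noticeability $\alpha(u)\in[0,1]$. A *trail* $p$ is a downward path from the root, with a non-negative benefit $B'_p(u)$ that is non-decreasing along $p$. All input numbers are rational.

Given a set $Q$ of quicklinks, each $u\in Q$ is noticed independently with probability $\alpha(u)$. A trail earns the benefit of its deepest noticed node, or zero if it has none. Let $f(Q)$ be the total expected benefit. This is the objective of [9].

**Problem 1 (Quicklink selection on trees).** *Given $k\ge1$, maximize $f(Q)$ subject to $|Q|\le k$.*

We write OPT for the optimum. Two optional constraints come from [9]. The *parent-child* constraint forbids selecting both a node and its parent. *Homogeneity* is described informally there, and we take it to be a given bound on the difference in depth between selected nodes.

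A *segment* $[a,b]$ is the downward path from its *start* $a$ to its *end* $b$.

**Observation 2.** *The objectives of Problem 1 are exactly the functions*

$$f(Q)=\sum_I w_I\Big(1-\prod_{u\in Q\cap I}(1-\alpha(u))\Big),$$

*where $I$ ranges over segments and $w_I\ge0$.*

*Proof.* For a trail $p_1,\dots,p_l$, give $[p_j,p_l]$ the weight $B'_p(p_j)-B'_p(p_{j-1})$, where $B'_p(p_0)=0$. The weights of the segments containing a noticed node add up to the benefit of the deepest one. Conversely, a segment $[a,b]$ of weight $w$ is a trail to $b$ with benefit $0$ above $a$ and $w$ from $a$ on. □

From now on we work with segments.

### 3.2 Hardness

Gap-ETH [12, 16] asserts that for some $\xi>0$, no $O(2^{\xi m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\xi m$ clauses. The standard gap-preserving reduction to Max-Cut [18] uses $O(1)$ edges per clause.

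Hence there is a rational constant $\zeta\in(0,1]$ for which the following problem needs time $2^{\Omega(m)}$ under Gap-ETH. For small enough $\zeta$ it is also NP-hard [1, 18].

> Given a loopless multigraph $G$ with $m$ edges and a number $\tau$, distinguish $\mathrm{cut}(G)\ge\tau$ from $\mathrm{cut}(G)\le\tau-\zeta m$, where $\mathrm{cut}(G)$ is the size of a maximum cut.

We delete isolated vertices and number the rest $1,\dots,\nu$, so $\nu\le2m$.

**Theorem 3.** *Assume Gap-ETH. For some $c>0$, no algorithm finds a $(1-\varepsilon)$-approximation for Problem 1, given $\varepsilon$, in time $2^{c/\varepsilon}$ times a polynomial in the input length. This holds even if only one node has more than one child.*

*Proof.* Let $\rho=\zeta/(4m)$. The tree begins with a spine $s_1,\dots,s_{2\nu+1}$, listed from the top. The last spine node has noticeability $0$, and the others have noticeability $\rho$. Vertex $i$ of $G$ owns $s_{2i-1}$ and $s_{2i}$.

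For each edge $e=\{i,j\}$ with $i<j$, attach a child $u_e$ to $s_{2\nu+1}$ and a child $v_e$ to $u_e$. Set $\alpha(u_e)=1/2$ and $\alpha(v_e)=1$. Create eight segments:

- three ending at $u_e$, with starts $s_{2i-1},s_{2i+1},s_{2j}$ and weights $1,1,2$;
- three ending at $v_e$, with starts $s_{2j-1},s_{2j+1},s_{2i}$ and weights $1,1,2$;
- $[u_e,u_e]$ and $[u_e,v_e]$, each of weight $8$.

The budget is $k=\nu+m$. One-node segments on the spine are added below. We will bound $f(Q)-6|Q|$.

*The signal of a vertex.* Let $x_t$ indicate whether $s_t\in Q$. Put $n_t=\sum_{r=t}^{2\nu}x_r$ and $\sigma_t=(1-\rho)^{n_t}$. Define

$$z_i=\sigma_{2i-1}-2\sigma_{2i}+\sigma_{2i+1}=\rho\,\sigma_{2i+1}\,(x_{2i}-x_{2i-1}+\rho x_{2i-1}x_{2i}).$$

Then $|z_i|\le\rho$ for every $Q$.

*The response of an edge.* Let

$$X_e=\sigma_{2i-1}+\sigma_{2i+1}+2\sigma_{2j},\qquad Y_e=\sigma_{2j-1}+\sigma_{2j+1}+2\sigma_{2i}.$$

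Both lie in $[0,4]$, and $X_e-Y_e=z_i-z_j$. The table gives the value of the eight segments of $e$, less $6$ for each of $u_e,v_e$ that is selected.

| Selected | neither | $u_e$ only | $v_e$ only | both |
|---|---|---|---|---|
| Net value | $8-X_e-Y_e$ | $10-(X_e+Y_e)/2$ | $10-X_e$ | $8-X_e/2$ |

The maximum is attained by selecting exactly one node, and it equals

$$10-\frac{3X_e+Y_e}{4}+\frac{|z_i-z_j|}{4}.\tag{1}$$

*Cancelling the middle term.* Write $\sum_e(3X_e+Y_e)/4=\sum_t\beta_t\sigma_t$, where $\beta_t\ge0$ and $\sum_t\beta_t=4m$. Let $\bar n_t=\lfloor(2\nu+1-t)/2\rfloor$.

For every integer $d$ we have $(1-\rho)^d\ge1-\rho d$, with equality for $d\in\{0,1\}$. Taking $d=n_t-\bar n_t$ gives

$$\sum_t\beta_t\sigma_t\ \ge\ U-\sum_{r=1}^{2\nu}g_rx_r,\tag{2}$$

where

$$U=\sum_t\beta_t(1-\rho)^{\bar n_t}(1+\rho\bar n_t),\qquad g_r=\rho\sum_{t\le r}\beta_t(1-\rho)^{\bar n_t}\in[0,1].$$

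Equality holds in (2) if $Q$ contains exactly one node of each vertex.

For $r\le2\nu$, add the segment $[s_r,s_r]$ with weight $(6-g_r)/\rho$. Its value less $6x_r$ is $-g_rx_r$. Put $W=6k+10m-U\le28m$. By (1) and (2), every $Q$ with $|Q|\le k$ satisfies

$$f(Q)\le W+\frac14\sum_{e=\{i,j\}}|z_i-z_j|.\tag{3}$$

*The gap.* The sum in (3) is convex in $z\in[-\rho,\rho]^\nu$, so it is largest at a corner of this cube. It is therefore at most $2\rho\,\mathrm{cut}(G)$.

Conversely, take a maximum cut. Select $s_{2i}$ or $s_{2i-1}$ according to the side of $i$, and select the better of $u_e,v_e$ for each edge. Then $|Q|=k$ and (3) is an equality. The sign of $z_i$ records the side of $i$, and $|z_i|\ge\rho(1-\nu\rho)\ge\rho(1-\zeta/2)$. Thus

$$W+\frac\rho2\Big(\mathrm{cut}(G)-\frac{\zeta m}{2}\Big)\le\mathrm{OPT}\le W+\frac\rho2\,\mathrm{cut}(G).$$

The optima in the two Max-Cut cases are separated by at least $\rho\zeta m/4=\zeta^2/16$, and $\mathrm{OPT}\le29m$. So accuracy $\varepsilon=\zeta^2/(500m)$ distinguishes them. The instance has bit length polynomial in $m$, and the theorem follows. □

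Without a fork, we use curvature in place of the absolute value in (1). The resulting gap is quadratically smaller.

**Theorem 4.** *Assume Gap-ETH. For some $c>0$, no algorithm finds a $(1-\varepsilon)$-approximation for Problem 1 on paths, given $\varepsilon$, in time $2^{c/\sqrt\varepsilon}$ times a polynomial in the input length.*

*Proof.* Now let $\rho=1/(8m)$. Each vertex of $G$, in order, owns three consecutive nodes of *sizes* $1,2,1$. A node of size $s$ has noticeability $1-(1-\rho)^s$. Let $n_I$ be the total size of $Q\cap I$.

For each edge $\{i,j\}$ with $i<j$, create four *test* segments with *targets* $t_I$:

- the triple of $i$ and the triple of $j$, each with target $2$;
- the segment from the first node of $i$ to the last node of $j$, with target $2(j-i+1)$;
- the segment from the middle node of $i$ to the middle node of $j$, with target $2(j-i)+1$.

Give each test the weight $w_I=(1-\rho)^{-t_I}$. This is at most $2$, since $t_I\le4m$.

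Let $\theta=\frac12\big(\rho+\frac{\rho}{1-\rho}\big)$ and $\pi(d)=(1-\rho)^d-1+\theta d$. The function $\pi$ is convex, with $\pi(0)=0$ and

$$\pi(1)=\pi(-1)=\pi_0:=\frac{\rho^2}{2(1-\rho)}.$$

Hence $\pi(d)\ge\pi_0$ for every nonzero integer $d$. The value of a test is exactly

$$w_I-1-\theta t_I+\theta n_I-\pi(n_I-t_I).$$

The sum of $\theta n_I$ over all tests has the form $\sum_{u\in Q}g_u$, with $0\le g_u\le8m\theta\le2$. Give each $[u,u]$ the weight $(2-g_u)/\alpha(u)$. Append $\nu$ spare nodes of noticeability $1$, each with a one-node segment of weight $2$. Set $k=2\nu$. For a constant $W'\le4m$ independent of $Q$,

$$f(Q)=2|Q|+W'-\sum_{\text{tests }I}\pi(n_I-t_I).$$

Given $Q$, split the vertices according to whether their middle node is selected. Suppose all four targets of an edge are met. Then each of its two triples has either only the middle node or only the two outer nodes selected. The selected size strictly between the triples is $2(j-i-1)$. The last target then forces the two triples to make different choices. So every uncut edge costs at least $\pi_0$.

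Conversely, represent a maximum cut by these two choices, and use spare nodes to reach $|Q|=k$. A cut edge costs nothing, and an uncut edge costs exactly $\pi_0$. Therefore

$$\mathrm{OPT}=4\nu+W'-\pi_0(m-\mathrm{cut}(G))\le12m.$$

The gap is at least $\pi_0\zeta m\ge\zeta/(128m)$, so accuracy $\varepsilon=\zeta/(2000m^2)$ distinguishes the two cases. □

Both reductions take polynomial time and have inverse-polynomial relative gaps.

**Corollary 5.** *Unless P = NP, Problem 1 has neither a polynomial-time exact algorithm nor a fully polynomial approximation scheme, even on paths.*

These results persist if benefits must increase strictly: add a sufficiently small multiple of depth to every benefit. If the homepage may not be selected, add a new root of noticeability zero.

## 4. ALGORITHMS

It suffices to lose $O(\varepsilon)\mathrm{OPT}$ and then rescale $\varepsilon$. We assume that $\varepsilon\le1/4$ is a power of $1/4$, and we put

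$$\gamma=\sqrt\varepsilon,\qquad L=\log_2(1/\varepsilon),\qquad\phi(h)=1-e^{-h}.$$

For homogeneity, we try each permitted window of depths, set $\alpha=0$ outside it, and drop nodes outside it from the output. The dynamic programs will enforce the parent-child constraint directly.

### 4.1 Simplifying the instance

**Lemma 6.** *In time polynomial in the input length and $1/\varepsilon$, we can scale the objective and then change it by $O(\varepsilon)\mathrm{OPT}$ on each feasible set, so that*

$$f(Q)=\sum_{u\in Q}c(u)+\sum_Iw_I\,\phi\Big(\sum_{u\in Q\cap I}\lambda(u)\Big),$$

*where $c,\lambda\ge0$ and the following hold.*

1. *There are at most $n^2$ segments, with weights in $[\varepsilon/n^2,\,n/\varepsilon]$.*
2. *Each $\lambda(u)$ is a multiple of $\eta=\varepsilon^2/n^4$ and is $O(\log(n/\varepsilon))$.*
3. *The segments containing any one node have at most $N=O(\varepsilon^{-1}\log^3(n/\varepsilon))$ distinct starts. On a path, they also have at most $N$ distinct ends.*

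*Proof.* Merge equal segments. Unless $f$ is identically zero, scale so that $\max_uf(\{u\})=1$. Then $\mathrm{OPT}\ge1$. Deleting the segments of weight below $\varepsilon/n^2$ loses at most $\varepsilon$.

If $w_I>n/\varepsilon$, then $\alpha(u)\le\varepsilon/n$ throughout $I$. The value of $I$ is then between $1-\varepsilon$ and $1$ times $w_I\sum_{u\in Q\cap I}\alpha(u)$. Delete $I$, and add $w_I\alpha(u)$ to $c(u)$ for each $u\in I$.

The remaining weight is at most $n^3/\varepsilon$. Choose $\lambda(u)$ as in (2) with $|\alpha(u)-\phi(\lambda(u))|\le2\eta$, and reset $\alpha(u)=\phi(\lambda(u))$. This changes $f$ by at most $2\varepsilon$.

For (3), partition $T$ into heavy paths, so that every root path meets $O(\log n)$ of them [20]. Number each heavy path $1,2,\dots$ from the top. If a segment $I$ starts on the heavy path $H$, its *pivot* is the unique node of $I\cap H$ whose number is divisible by the highest power of two.

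If the pivot's number $z$ is an odd multiple of $2^r$, then $I\cap H$ lies in the window $(z-2^r,z+2^r)$. For fixed $r$ these windows are disjoint. A segment that starts on $H$ and contains $v$ also contains the last node of $H$ on the root path of $v$. Hence the segments containing $v$ have $O(\log^2n)$ distinct pivots.

Fix a pivot $z$ on $H$. For $x\preceq z$ on $H$, let $\Gamma(x)$ be the weight of the segments with pivot $z$ that start at or above $x$. Mark the highest start, the node $z$, and every node where $\lfloor\log_{1+\varepsilon}\Gamma\rfloor$ increases. There are $O(\varepsilon^{-1}\log(n/\varepsilon))$ marks. Move each start to the nearest mark at or below it. The new function $\Gamma'$ satisfies $\Gamma'\ge\Gamma/(1+\varepsilon)$.

To bound the loss, fix the noticed nodes, and let $x$ be the deepest one on $H$ at or above $z$. If there is none, these segments lose nothing. Otherwise they lose at most $\Gamma(x)-\Gamma'(x)\le\varepsilon\Gamma(x)$, and they previously earned at least $\Gamma(x)$. Taking expectations and summing over pivots bounds the loss by $\varepsilon f(Q)$.

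Segments only shrink, so the bound on starts follows. On a path, repeat this step with the order reversed to bound the ends. □

For $\kappa\ge1$ and $x\ge1$, we have $(\ln x)^\kappa\le\kappa^\kappa x$. Applying this with $x=n/\varepsilon$ gives

$$N^{O(L/\gamma)}\le n\cdot2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}.\tag{4}$$

### 4.2 An algorithm for trees

Let $\mu_v(a)$ be the weight of the segments that start at $a$ and contain $v$, and write $\mu_v(R)=\sum_{a\in R}\mu_v(a)$. Let $A_v=\{a:\mu_v(a)>0\}$, so $|A_v|\le N$. For fixed $a$, the mass $\mu_v(a)$ cannot increase as $v$ moves down from $a$.

Given $Q$, let $y(v)$ be the sum of $\lambda$ over the selected proper ancestors of $v$. Crediting each segment to its first noticed node gives

$$f(Q)=\sum_{u\in Q}\Big(c(u)+\alpha(u)\sum_{a\in A_u}\mu_u(a)\,e^{y(a)-y(u)}\Big).\tag{5}$$

A *state* at $v$ consists of $y(v)$ and a *label* $\ell_v(a)$ for each $a\in A_v$. The label is meant to be a lower bound on $y(a)$, and it may be $-\infty$. The *gain* of a selected node $u$ is its term in (5), with $\ell_u(a)$ in place of $y(a)$.

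We will assign labels to every $Q$ so that the gains nearly add up to $f(Q)$, while few different states arise over all $Q$.

**Cells.** For each power of two $\delta\in[\varepsilon^3/(2n^2),\,n^3/\varepsilon]$, we define a partition $\Pi_v(\delta)$ of the root path of $v$ into contiguous cells. Take the parent's partition and append the cell $\{v\}$. While two adjacent cells have total $\mu_v$-mass at most $\delta$, merge the topmost such pair.

These partitions do not depend on $Q$, and they have three properties.

(P1) Every cell of $\Pi_v(\delta)$ is a single node or has $\mu_v$-mass at most $\delta$.

(P2) Any two adjacent cells have total $\mu_v$-mass greater than $\delta$.

(P3) Nodes that share a cell at $v$ share a cell at every descendant of $v$.

**Blocks.** Fix $Q$. On a root path, *block* $j$ consists of the nodes $a$ with $j\gamma\le y(a)<(j+1)\gamma$. Its *age* at $v$ is $y(v)-(j+1)\gamma$.

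A block is *young* if its age is below $\gamma$, and *expired* if its age is at least $L$. Otherwise it has *level* $i$, the possibly negative integer for which its age lies in $[2^i,2^{i+1})$. A block that is no longer young receives no new nodes.

At any node there are at most two young blocks, at most $2^i/\gamma$ blocks of level $i$, and at most $L/\gamma+1$ unexpired blocks.

**Labels.** Define

$$K_i=\Big\lceil\frac{\gamma}{\varepsilon4^i}\Big\rceil,\qquad q_i=\varepsilon\max(1,4^i).$$

We label all nodes of the root path, although the state records only the labels of $A_v$. A node $t$ inherits its parent's labels and sets its own label to $\varepsilon\lfloor y(t)/\varepsilon\rfloor$. If a block expires at $t$, its labels become $-\infty$.

If block $j$, with node set $R$, first has level $i$ at $t$, and $\mu_t(R)>0$, we *round* it as follows.

1. Take the power of two $\delta$ with $\mu_t(R)/(2K_i)<\delta\le\mu_t(R)/K_i$. It lies in the range above because $K_i\le\varepsilon^{-2}$.
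2. Cut $R$ into pieces along the cells of $\Pi_t(\delta)$. Replace each label by the smallest label in its piece.
3. Round each label down to $j\gamma+q_i\mathbb Z$.

Until a block expires, its labels are non-decreasing along it and stay in $[j\gamma,(j+1)\gamma)$. All but the first and last pieces are whole cells. Pairing these up and using (P2) shows that there are at most $4K_i+1\le5K_i$ pieces.

**Lemma 7.** *With these labels, the total gain of $Q$ is at least $(1-O(\varepsilon))f(Q)$.*

*Proof.* Let $V\le f(Q)$ be the total value of the segments. The loss is

$$\sum_{u\in Q}\alpha(u)\sum_{a\in A_u}\mu_u(a)\,e^{y(a)-y(u)}\big(1-e^{\ell_u(a)-y(a)}\big).$$

The last factor is at most the sum of $\min(1,\Delta)$ over the successive decreases $\Delta$ that lead from $y(a)$ to $\ell_u(a)$. We may therefore charge each decrease separately. The initial decreases are at most $\varepsilon$, so together they cost at most $\varepsilon V$.

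A decrease $\Delta$ made at $t$ to the label of $a$ affects only nodes $u\succeq t$. It costs at most

$$\min(1,\Delta)\,\mu_t(a)\,e^{y(a)-y(t)},\tag{6}$$

because a segment from $a$ through $t$ has its first noticed node at or below $t$ with probability at most $e^{y(a)-y(t)}$.

Along any segment, the block of its start expires at most once. By (6), this costs at most $e^{-L}w_I\le\varepsilon w_I$. Such a segment has value at least $\phi(L)w_I\ge w_I/2$. So expirations cost at most $2\varepsilon V$.

Now consider a rounding of level $i$. The label ranges of the pieces have total length at most $\gamma$. By (P1), step 2 lowers the $\mu_t$-weighted sum of labels by at most $\delta\gamma\le\varepsilon4^i\mu_t(R)$. For $i<0$, step 3 changes nothing, since the labels are already multiples of $\varepsilon$. For $i\ge0$, it lowers the weighted sum by at most $\varepsilon4^i\mu_t(R)$.

Since $y(t)-y(a)\ge2^i$ for all $a\in R$, (6) bounds the cost of this rounding by

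$$2\varepsilon\,4^ie^{-2^i}\mu_t(R).$$

A given segment is counted in $\mu_t(R)$ for at most one rounding of level $i$. If it is counted, its value is at least $\phi(2^i)w_I$. So all roundings together cost at most

$$2\varepsilon V\sum_{i\in\mathbb Z}\frac{4^i}{e^{2^i}-1}=O(\varepsilon)V.$$

The series converges because its terms are at most $2^i$ for $i<0$ and decay doubly exponentially as $i\to\infty$. □

**Lemma 8.** *For each node $v$, we can list in time $2^{O(1/\varepsilon)}$ times a polynomial a set $S_v$ of $2^{O(1/\varepsilon)}n^{O(1)}$ states that contains the state at $v$ of every $Q$.*

*Proof.* We enumerate descriptions of states. There are $(n/\varepsilon)^{O(1)}$ choices for $y(v)$, and this choice fixes the age of every block.

Order $A_v$ by depth. The starts in expired blocks form a prefix, and the others are divided consecutively among $O(L/\gamma)$ blocks. There are $N^{O(L/\gamma)}$ ways to place the boundaries. A young block has monotone labels with $\gamma/\varepsilon=1/\gamma$ possible values, which gives $N^{O(1/\gamma)}$ choices.

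Take a block of level $i$ that meets $A_v$. It was last rounded, at level $i$, at some $t\preceq v$ with one of $O(\log(n/\varepsilon))$ values of $\delta$. Call two consecutive members of $A_v$ *joined at $t$* if they share a cell of $\Pi_t(\delta)$.

By (P3), for fixed $\delta$ the set of joined pairs only grows as $t$ moves down to $v$. It therefore takes at most $N$ values, which we can compute. This set determines how the block's members of $A_v$ are divided into pieces, so we need not record $t$. Over all blocks, this gives another $N^{O(L/\gamma)}$ choices. We discard any choice that divides a block of level $i$ into more than $5K_i$ pieces.

It remains to label the pieces. Their labels are non-decreasing and have $Z_i=\lceil\gamma/q_i\rceil$ possible values. So one block has at most $\binom{5K_i+Z_i}{Z_i}$ labelings.

- For $i<0$, we have $Z_i=1/\gamma$ and $K_i=4^{|i|}/\gamma$. The logarithm of the count is $O(|i|/\gamma)$.
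- For $i\ge0$, we have $Z_i=K_i$. The logarithm is $O(1+4^{-i}/\gamma)$.

Summing these logarithms over all blocks gives

$$O\Big(\frac1{\gamma^2}\sum_{i<0}|i|\,2^i+\frac1{\gamma^2}\sum_{i\ge0}2^{-i}+\frac L\gamma\Big)=O(1/\varepsilon).$$

By (4), the other choices contribute a factor of $2^{O(1/\varepsilon)}n^{O(1)}$. □

**Dynamic programming.** Delete from $S_v$ every state with a label larger than its $y$-value. At the root, keep only states with $y=0$.

A *configuration* at $v$ is a state $(y,\ell)\in S_v$ together with a bit $x$ that says whether $v$ is selected. It is *compatible* with a configuration $(y',\ell',x')$ at a child $v'$ if

$$y'=y+x\lambda(v)\qquad\text{and}\qquad\ell'(a)\le\ell(a)\ \text{ for all }a\in A_{v'}\setminus\{v'\}.$$

Under the parent-child constraint we also require $x+x'\le1$.

```
Algorithm Tree-Scheme
  Simplify the instance (Lemma 6) and list the sets S_v (Lemma 8).
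  For each node v from the leaves up, each configuration s at v
  with bit x, and each budget j with x <= j <= min(k, n):
    For each child v' and budget j', let best(v', j') be the largest
      C(v', s', j') over configurations s' compatible with s.
    Set C(v, s, j) to x * gain(v, s) plus the largest sum of
      best(v', j') over divisions of j - x among the children.
  Return the nodes selected in the best solution at the root.
```

Undefined entries are $-\infty$. The best division of the budget is found by adding one child at a time.

**Theorem 9.** *Tree-Scheme gives a deterministic $(1-\varepsilon)$-approximation for Problem 1 in time $2^{O(1/\varepsilon)}$ times a polynomial in the input length, with or without the parent-child and homogeneity constraints.*

*Proof.* Consider any compatible assignment of configurations, and let $Q$ be its selected set. Its $y$-values are the true ones for $Q$. If $a\in A_u$, then $a\in A_t$ for every $t$ between $a$ and $u$. Hence $\ell_u(a)\le\ell_a(a)\le y(a)$, and by (5) the total gain is at most $f(Q)$.

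The labels constructed for an optimal set never increase down the tree. By Lemma 8, they give a compatible assignment. By Lemma 7, its total gain is at least $(1-O(\varepsilon))\mathrm{OPT}$.

Lemma 8 also bounds the running time. Evaluating each gain to within $\varepsilon/n$ takes polynomial time and loses only $O(\varepsilon)\mathrm{OPT}$ more. Rescaling $\varepsilon$ completes the proof. □

### 4.3 An algorithm for paths

On a path, a state can coarsely describe the selections below a node as well as those above it. The two endpoints of a segment can then agree on a tangent line to $\phi$.

**Theorem 10.** *On paths, Problem 1 has a deterministic $(1-\varepsilon)$-approximation in time $2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ times a polynomial in the input length, with or without the two constraints.*

*Proof.* Apply Lemma 6 and number the nodes $1,\dots,n$. For $1\le t\le n+1$, let $y(t)=\sum_{u\in Q,\,u<t}\lambda(u)$. Write segments in half-open form $[a,b)$. A segment then has value $w_I\phi(h)$, where $h=y(b)-y(a)$.

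Let $E_t$ consist of the endpoints $a,b$ of all segments with $a\le t\le b$. Such a segment contains $t-1$ or $t$, so $|E_t|\le4N$. If $x\in E_t$, then $x\in E_{t'}$ for every $t'$ between $t$ and $x$.

For each scale $q\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,\gamma\}$, let $M_q=Lq/\varepsilon+1$ and

$$d_q(t,x)=\lfloor y(x)/q\rfloor-\lfloor y(t)/q\rfloor,\quad\text{clipped to }[-M_q,M_q].$$

*Linearization.* For a segment $[a,b)$, note that $d_q(a,b)=M_q$ implies $h>Lq^2/\varepsilon$. If this happens at every scale, then $h>L$. In that case we replace $\phi(h)$ by $1$, with error at most $\varepsilon\le2\varepsilon\phi(h)$.

Otherwise, take the least $q$ with $d_q(a,b)<M_q$, and let $\tilde h=q\max(d_q(a,b)-1,0)$. Then $0\le h-\tilde h\le\min(h,2q)$. We claim that

$$(h-\tilde h)^2\le8\varepsilon\min(1,h).$$

For $q=\varepsilon$ this is immediate. For $q>\varepsilon$, the scale $q/2$ gives $h>Lq^2/(4\varepsilon)\ge q^2/(2\varepsilon)$, and we also have $q^2\le\varepsilon$. This proves the claim.

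Replace $\phi$ by its tangent at $\tilde h$. Since $|\phi''|\le1$ and $\phi(h)\ge\frac12\min(1,h)$, the error is at most $8\varepsilon\phi(h)$.

In both cases the new value is $w_I(\beta_I+\theta_I(y(b)-y(a)))$. Its coefficients are determined by the numbers $d_q(a,b)=-d_q(b,a)$. We collect $w_I(\beta_I-\theta_Iy(a))$ at position $a$ and $w_I\theta_Iy(b)$ at position $b$. We also collect $c(u)$ at each selected node. For every $Q$, the total is $(1\pm8\varepsilon)f(Q)$.

*States.* A state at $t$ records $y(t)$ and all the numbers $d_q(t,x)$ with $x\in E_t$. Together with the decision at $t$, it determines the amount collected there. For each $q$, the recorded numbers are non-decreasing in $x$. So the number of states is at most

$$(n/\varepsilon)^{O(1)}\prod_q(4N+1)^{2M_q}=(n/\varepsilon)^{O(1)}N^{O(L/\gamma)}.$$

*Transitions.* We require $y(1)=0$. The difference $y(t+1)-y(t)$ must be $\lambda(t)$ if $t$ is selected and $0$ otherwise. Let $D_q=\lfloor y(t+1)/q\rfloor-\lfloor y(t)/q\rfloor\ge0$. We require $d_q(t,t)=0$ whenever $t\in E_t$, and

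$$d_q(t+1,x)=\max(d_q(t,x)-D_q,\,-M_q)\quad\text{for }x\in E_{t+1},\ x\le t,$$

$$d_q(t,x)=\min(d_q(t+1,x)+D_q,\,M_q)\quad\text{for }x\in E_t,\ x\ge t+1.$$

The true values satisfy these equations. By induction on $|t-x|$, the equations also force every recorded value to be the true one.

A longest-path computation over the states therefore maximizes the linearized objective. It also tracks the budget used and, for the parent-child constraint, the previous decision. Numerical precision is handled as in Theorem 9, and (4) gives the running time. □

## 5. CONCLUSIONS AND FUTURE WORK

For quicklink selection with trail-dependent benefits and unbounded budget, Gap-ETH implies that the optimal dependence on the accuracy is $2^{\Theta(1/\varepsilon)}$ on trees. On paths the exponent drops to $\varepsilon^{-1/2}$, up to a factor of $\log^2(1/\varepsilon)$. The two constraints that motivated the tree model in [9] fit within the same time bounds.

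Three questions remain. Can the logarithmic gap for paths be closed? Do the same lower bounds follow from ETH alone? How does the complexity depend on the number of distinct benefit functions, which is unbounded in our reductions? We have not evaluated the algorithms experimentally, and for budgets as small as the $k\le8$ used in [9], exact methods may well be faster.
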